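# On the existence of paired calibrations for soap films in $\mathbb R^3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strictly stable minimal surfaces separating two phases can be calibrated in a neighbourhood, and so can planar minimal networks. We determine what happens for soap films in $\mathbb R^3$ with triple lines and tetrahedral points. Apart from a borderline case, a paired calibration exists near a film exactly when the second variation form is positive on all functions whose absolute values satisfy the triangle inequalities along the triple lines. This condition is stronger than stability. Indeed, three half-helicoids give a strictly stable, uniquely area minimizing partition that cannot be calibrated in any neighbourhood of its interface.

## 1. Introduction

Let $E=(E_1,\dots,E_n)$ be a partition of an open set $\Omega\subset\mathbb R^3$, and let $\mathcal E(E;\Omega)=\frac12\sum_i|D\chi_{E_i}|(\Omega)$ be the area of its interface. We would like to recognize whether $E$ solves
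$$\min\{\mathcal E(F;\Omega): F=E\text{ outside a compact subset of }\Omega\}.\tag{1.1}$$
By Taylor's theorem [19], the interface of a solution consists of minimal surfaces meeting along triple lines and at tetrahedral points.

The standard certificate of minimality is a *paired calibration* [13, 3]. It consists of divergence free fields $\Phi_i$ such that $\Phi_i-\Phi_j$ has length at most one and is the unit normal on the interface between $E_i$ and $E_j$. For every competitor $F$ one then has
$$\mathcal E(E;\Omega)=\sum_i\int\Phi_i\cdot D\chi_{E_i}=\sum_i\int\Phi_i\cdot D\chi_{F_i}\le\mathcal E(F;\Omega).$$

Carioni and Pluda [4] showed that this computation also applies to competitors with fractional values. They deduced that the Steiner tree of the regular pentagon has no calibration (see also [2, 3]). That obstruction is global, since planar minimal networks are calibrated in thin neighbourhoods [17, 8]. Likewise, a strictly stable interface between two phases is a leaf of a minimal foliation, whose normal is a calibration (see [9]).

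We know of no corresponding result for curved singular films. Lawlor and Morgan [14] proved the minimality of small pieces of a triple junction by slicing, and the fields built along triple lines by Hensel and Laux [10] need not be divergence free.

Which soap films, then, can be calibrated in a neighbourhood? One would expect stability to decide, but it does not. Stability tests the second variation $Q$ on normal displacements with $f_{12}+f_{23}+f_{31}=0$ on the triple lines. We call a film *absolutely stable* if $Q\ge0$ under the weaker requirement that $|f_{12}|,|f_{23}|,|f_{31}|$ be the sides of a triangle. Our main result, Theorem 3.1, states that for every compact piece of a film
$$\text{strictly absolutely stable}\ \Longrightarrow\ \text{calibrated in a neighbourhood}\ \Longrightarrow\ \text{absolutely stable}.$$
Any number of phases, triple lines and tetrahedral points is allowed.

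Minimality, on the other hand, is governed by ordinary stability. In Theorem 4.1 we prove that a strictly stable film is the unique minimizer in a neighbourhood, as is known for smooth surfaces [21, 16]. Theorem 5.1 shows that the two conditions differ, already for three phases and one straight triple line. So in $\mathbb R^3$ the method of calibrations meets an infinitesimal obstruction, which neither shrinking the domain nor passing to a covering removes.

The necessary condition is an infinitesimal form of the fractional competitor argument of [4]. For the sufficient condition we solve a Riccati inequality on the sheets and use it to build discontinuous subcalibrations, in the spirit of [6]. We then conclude by duality, as in [7, 15]. The proof of Theorem 4.1 uses a relative energy of the kind found in [8].

The paper is organized as follows. Section 2 collects the definitions and Section 3 relates calibrations to absolute stability. Section 4 treats minimality, and Section 5 contains the example. An estimate at tetrahedral points is deferred to the Appendix.

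## 2. Notions of calibration and of stability for soap films

### 2.1 Plateau partitions

Let $E_1,\dots,E_n$ be disjoint open subsets of an open set $U\subset\mathbb R^3$. Set $\Sigma=U\setminus\bigcup_iE_i$ and $I(x)=\{i:x\in\overline{E_i}\}$.

**Definition 2.1** (Plateau partition). We call $E$ a *Plateau partition* if the following hold.

1. For every $x\in\Sigma$ we have $2\le\#I(x)\le4$. There are points $p_i$, $i\in I(x)$, at mutual distance $1$ and a local $C^{1,\alpha}$ diffeomorphism $\varphi$, with $\varphi(x)=0$ and $D\varphi(x)=\mathrm{Id}$, which carries each $E_i$ to the cone
$$C_i=\{y:(p_i-p_j)\cdot y>0\text{ for all }j\in I(x)\setminus\{i\}\}.$$
2. The set $\Sigma_{\rm reg}=\{\#I=2\}$ is a smooth minimal surface.

We fix such a partition. The *triple lines* form the set $\Gamma=\{\#I=3\}$ and the *vertices* form the discrete set $\mathcal T=\{\#I=4\}$. The *sheets* are $\Sigma_{ij}=U\cap\overline{E_i}\cap\overline{E_j}$, with *edges* $\Gamma_{ijk}=\Sigma_{ij}\cap\overline{E_k}$. By [12], $\Gamma$ is smooth and the sheets are smooth up to $\Gamma$.

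On $\Sigma_{ij}$ we denote by $\nu_{ij}$ the unit normal pointing into $E_i$, by $A$ the second fundamental form and by $\tau_{ij}$ the outer unit conormal. Thus $\tau_{ij}=(\nu_{ki}+\nu_{kj})/\sqrt3$ on $\Gamma_{ijk}$. The curvature vector of $\Gamma$ is $\kappa$. We often omit the indices of the sheet, and $c,C$ denote positive constants.

When working near a vertex we place it at the origin. We write $g=O_*(|x|^\gamma)$ if $|D^kg|\le C_k|x|^{\gamma-k}$ for all $k\ge0$. The next lemma is proved in the Appendix.

**Lemma 2.2.** *There are functions $d_{ij}=-d_{ji}\in C^1(U)\cap C^\infty(U\setminus\mathcal T)$ such that, near $\Sigma_{ij}\cap\Sigma_{\rm reg}$, $d_{ij}$ is the signed distance from $\Sigma_{ij}$, positive in $E_i$. At each vertex of $\Sigma_{ij}$, for some $\alpha\in(0,1]$,*
$$d_{ij}=(p_i-p_j)\cdot x+O_*(|x|^{1+\alpha}).$$

In particular $|A|,|\kappa|\le C|x|^{\alpha-1}$. Set $N_{ij}=\nabla d_{ij}/|\nabla d_{ij}|$ near $\Sigma_{ij}$, and extend it to a bounded continuous field on $U$. On $\Sigma_{ij}\setminus\mathcal T$ we have
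$$N=\nabla d=\nu,\qquad\partial_\nu N=0,\qquad\operatorname{div}N=0,\qquad\partial_\nu\operatorname{div}N=-|A|^2.\tag{2.1}$$
Let $\rho_i$ and $\rho_{ij}$ be the distances from $E_i$ and from $\Sigma_{ij}$, truncated at $1$. When working in $\overline{E_k}$ we write $t_i=d_{ki}$. The chart $\varphi$ shows that, in $\overline{E_k}$ near $x$ and for distinct indices in $I(x)$,
$$t_i\simeq\rho_i\simeq\rho_{ik},\qquad t_i+t_j\simeq\operatorname{dist}(\cdot,\Gamma_{ijk})\ge\rho_{ij},\tag{2.2}$$
where $\simeq$ means comparable up to constants.

### 2.2 Paired calibrations

**Definition 2.3** (Paired calibration). A *paired calibration* for $E$ in an open set $\Omega\subset U$ is a family $\Phi_1,\dots,\Phi_n\in L^\infty(\Omega;\mathbb R^3)$ such that

1. $\operatorname{div}\Phi_i=0$;
2. $|\Phi_i-\Phi_j|\le1$ almost everywhere;
3. $\operatorname{div}\big(\sum_i\chi_{E_i}\Phi_i\big)=\mathcal H^2\llcorner\Sigma$.

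We write $\Phi_{ij}=\Phi_i-\Phi_j$. Condition 3 is the weak form of $\Phi_{ij}\cdot\nu_{ij}=1$ on $\Sigma_{ij}$. Up to a normalizing factor $2$, the definition includes the approximately regular calibrations of [4].

### 2.3 Stability and absolute stability

For a compact set $K\subset\Sigma$, let $H^1_K$ be the space of families $f_{ij}=-f_{ji}\in H^1(\Sigma_{ij})$ vanishing almost everywhere outside $K$. The symbols $\int_\Sigma$ and $\int_\partial$ denote the sums, over $i<j$, of the integrals on $\Sigma_{ij}$ and on its edges. Set
$$Q(f)=\int_\Sigma\big(|\nabla f|^2-|A|^2f^2\big)-\int_\partial(\kappa\cdot\tau)f^2 .$$
The second variation formula [11, 20] says that, for $X\in C_c^\infty(U\setminus\mathcal T;\mathbb R^3)$, the map $\mathrm{id}+\varepsilon X$ changes the area of $\Sigma$ by $\frac12\varepsilon^2Q(X\cdot\nu)+O(\varepsilon^3)$.

**Definition 2.4.** We call $f\in H^1_K$

- *compatible* if $f_{ij}+f_{jk}+f_{ki}=0$ on $\Gamma_{ijk}$ for all distinct $i,j,k$;
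- *triangular* if $|f_{ij}|\le|f_{jk}|+|f_{ki}|$ on $\Gamma_{ijk}$ for all distinct $i,j,k$.

The partition is *stable on $K$* if $Q\ge0$ on compatible functions, and *absolutely stable on $K$* if $Q\ge0$ on triangular functions. We add *strictly* if equality holds only for $f=0$.

For some $p>1$ we have $|A|^2\in L^p_{\rm loc}(\Sigma)$ and $\kappa\in L^p_{\rm loc}$ on the edges. The space $H^1_K$ embeds compactly in every $L^q$, $q<\infty$, both on the sheets and on the edges. Hence the lower order terms of $Q$ are weakly continuous, and both classes are weakly closed cones. By compactness, either strict condition gives $\gamma\in(0,\frac12)$ such that, on the corresponding class,
$$Q(f)\ge2\gamma\|f\|_{H^1}^2.\tag{2.3}$$

## 3. Relations between calibrations and absolute stability

**Theorem 3.1.** *Let $E$ be a Plateau partition and let $K\subset\Sigma$ be compact.*

*(i) If $E$ has a paired calibration in a neighbourhood of $K$, then $E$ is absolutely stable on $K$.*

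*(ii) If $E$ is strictly absolutely stable on $K$, then $E$ has a paired calibration in a neighbourhood of $K$.*

### From calibrations to absolute stability

We deform the film at random and tear it along curves close to $\Gamma$, in such a way that the tears cancel on average.

*Proof of Theorem 3.1 (i).* Let $\Phi$ be a calibration in $\Omega\supset K$ and let $f\in H^1_K$ be triangular. Since $Q(f)=Q(|f|)$, we regard $f$ as a nonnegative function on each sheet.

*Step 1: approximation.* Truncating $f$ at a constant height and multiplying it by logarithmic cutoffs preserves the triangle inequalities. So we may assume that $f$ vanishes near $\mathcal T$.

The three traces of $f$ belong to $H^{1/2}(\Gamma)$ and take values in the convex cone of side lengths of triangles. Mollify them along $\Gamma$ to get $(g_1,g_2,g_3)$. Let $\chi\in C_c^\infty(\Gamma\cap\Omega)$ be a fixed nonnegative function equal to $1$ on their supports. Then $\chi(g_l+\varepsilon)$, $l=1,2,3$, approximate the traces in $H^{1/2}$.

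The numbers $g_l+\varepsilon$ are the sides of a nondegenerate triangle. Hence they equal $|L\nu_l|$ for a smooth field $L$ of positive symmetric maps of the normal planes of $\Gamma$, where $\nu_l$ are the normals of the three sheets. Let $L$ vanish on the tangent of $\Gamma$, and extend the three columns of $\chi L$ to fields $X_k\in C_c^\infty(\Omega\setminus\mathcal T;\mathbb R^3)$. On each sheet put $a=(X_k\cdot\nu)_{k=1}^3$. The traces of $|a|$ are $\chi(g_l+\varepsilon)$.

By the trace theorem and the density of test functions in $H^1_0$, it is now enough to prove $Q(f)\ge0$ when $f-|a|\in C_c^\infty(\Sigma_{\rm reg}\cap\Omega)$.

*Step 2: the competitors.* Fix an open set $\Omega'\Subset\Omega$ containing all the supports. Areas and fluxes are computed in $\Omega'$. Let $S=\{x\in\Sigma:\operatorname{dist}(x,\Gamma)>\eta\}$, with $\eta$ so small that $f=|a|$ outside $S$. Without changing $a$, modify the $X_k$ so that they are normal to $\Sigma$ on $S$.

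For $z\in\mathbb S^2$ let $\Sigma_z$ be the image of $\Sigma$ under $\mathrm{id}+\varepsilon\sum_kz_kX_k$. It contains the normal graph of $\varepsilon\,a\cdot z$ over $S$. Replace this graph by that of $\varepsilon fz_1$, and call the resulting torn surface $\Sigma_z'$.

Mollify $\Phi$, which preserves conditions 1 and 2. The *flux* of one of these surfaces is the sum of the fluxes of the mollified $\Phi_{ij}$ through the corresponding sheets. By condition 1, $\Sigma_z$ and $\Sigma$ have the same flux. Also by condition 1, the flux through the normal graph of a Lipschitz function $h$ over $S$ differs from that through $S$ by the flux through the lateral wall. This has the form
$$\int_{\partial S}G(y,h(y))\,d\mathcal H^1(y),$$
with $G$ independent of $h$.

Let $z$ be uniformly distributed on $\mathbb S^2$. At $y\in\partial S$ the variables $a(y)\cdot z$ and $f(y)z_1$ have the same law, because $|a(y)|=f(y)$. So the mean flux of $\Sigma'_z$ equals the flux of $\Sigma$. By condition 3, the latter tends to the area of $\Sigma$ as the mollification is removed. By condition 2, the mean area of $\Sigma_z'$ is therefore at least the area of $\Sigma$.

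Expand this inequality to second order in $\varepsilon$. The mean of $z\otimes z$ is $\frac13\mathrm{Id}$, so
$$0\le\sum_kQ(a_k)+\int_S\big(|\nabla f|^2-|A|^2f^2\big)-\int_S\big(|\nabla a|^2-|A|^2|a|^2\big)=Q(f)+\int_{\Sigma\setminus S}\big(|\nabla a|^2-|\nabla f|^2\big).$$
Letting $\eta\to0$ concludes the proof. ∎

### From absolute stability to calibrations

The curvature may be unbounded at the vertices. The following field will dominate it.

**Lemma 3.2.** *Let $p_1,\dots,p_4$ have mutual distance $1$, let $0<\beta<1$ and $i\ne k$. There is a smooth field $V$ on $\mathbb R^3\setminus\{0\}$, homogeneous of degree $\beta-1$ and orthogonal to $p_i-p_k$, such that on $(\overline{C_i}\cup\overline{C_k})\setminus\{0\}$*
$$\operatorname{div}V<0,\qquad V\cdot(p_j-p_k)=V\cdot(p_j-p_i)>0\quad(j\ne i,k).$$

*Proof.* In the coordinates $y_j=(p_k-p_j)\cdot x$, $j\neq k$, the cone $C_k$ is the positive octant. Let $\sigma$ be the sum of the three coordinates and set
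$$V'=-\sigma^{\beta-2}\sum_{j\ne i,k}\Big(y_j+\frac\beta4\sigma\Big)\frac{\partial}{\partial y_j}.$$
On $\overline{C_k}\setminus\{0\}$ this field satisfies the second inequality, and
$$\sigma^{2-\beta}\operatorname{div}V'\le-2-\tfrac\beta2+(2-\beta)\big(1+\tfrac\beta2\big)=-\tfrac12(\beta+\beta^2).$$
Exchanging $i$ and $k$ gives a field $V''$ for $C_i$, which equals $V'$ on the plane $y_i=0$.

Interpolate between the two with a cutoff function of $y_i/(\varepsilon|x|)$. In the transition region $V'-V''$ is parallel to the plane and of size $O(\varepsilon|x|^{\beta-1})$, while the derivatives of the cutoff parallel to the plane are $O(|x|^{-1})$. Thus both inequalities persist for small $\varepsilon$. Finally, cut off outside a conical neighbourhood of $\overline{C_i}\cup\overline{C_k}$. ∎

Choose $\alpha$ in Lemma 2.2 valid for all the vertices in $K$, and put $\beta=\alpha/2$. Fix fields $V_{ij}=V_{ji}$ that agree with those of Lemma 3.2 near the vertices in $K\cap\Sigma_{ij}$ and are smooth elsewhere. Let $\Pi_{ij}=\mathrm{Id}-N_{ij}\otimes N_{ij}$.

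**Definition 3.3.** A family of fields $W_{ij}$, defined near $K\cap\Sigma_{ij}$, is *admissible* if
$$W_{ij}=\Pi_{ij}(X_{ij}+\delta V_{ij}),\qquad X_{ij}=X_{ji}\in C^\infty_c(U;\mathbb R^3),\quad\delta>0 .$$
We then define, on the sheets, on their edges and on $\Gamma$ respectively,
$$R=\operatorname{div}_\Sigma W+|W|^2+|A|^2,\qquad b=(W-\kappa)\cdot\tau,\qquad B=\sum b\,\nu\otimes\nu .$$
The last sum runs over the three sheets, and $B$ is regarded as a quadratic form on the normal plane of $\Gamma$.

On the sheets $\operatorname{div}W=\operatorname{div}_\Sigma W=\operatorname{div}_\Sigma(X+\delta V)$, by (2.1). Near a vertex $W=\delta V+O_*(|x|^{2\beta-1})$, so that
$$\operatorname{div}W_{ik}\le-c|x|^{\beta-2},\qquad W_{ik}\cdot N_{jk}\ge c|x|^{\beta-1}\qquad\text{in }\overline{E_k}.\tag{3.1}$$
In particular $R\le-c|x|^{\beta-2}$ and $b>0$ near the vertices. Integrating $\operatorname{div}_\Sigma(f^2W)$ gives, for $f\in H^1_K$,
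$$Q(f)=\int_\Sigma\big(|\nabla f-fW|^2-Rf^2\big)+\int_\partial bf^2.\tag{3.2}$$

**Lemma 3.4.** *If $E$ is strictly absolutely stable on $K$, there is an admissible $W$ with $R\le-c$ on $K\setminus\mathcal T$ and $B>0$ on $K\cap\Gamma$.*

**Proposition 3.5.** *Let $W$ be admissible, let $\lambda>0$, and set $P=R+\lambda$ and*
$$\Psi_{ij}=\sqrt{1-d_{ij}^2\big(|W_{ij}|^2+\lambda\big)}\;N_{ij}-d_{ij}W_{ij}.$$
*Suppose that on $K\cap\Gamma$ we have $B>0$, and $P<0$ for each sheet. Then there are bounded fields $\Phi_i$ in a neighbourhood $\Omega\Subset U$ of $K$, defined off $\Sigma$, with the following properties.*

*(a) $|\Phi_{ij}|\le1-c\rho_{ij}^2$.*

*(b) $\Phi_{ij}$ has limit $\nu_{ij}(x)$ at each $x\in\Sigma_{ij}\cap\Omega$, and $|\Phi_{ij}-N_{ij}|\le C\rho_{ij}$ locally in $\Omega\setminus\mathcal T$.*

*(c) $\operatorname{div}\Phi_i=-\mathcal H^2\llcorner\Sigma-m_i$, where $m_i$ is a Radon measure with nonnegative singular part and $|m_i|(\overline{E_i})=0$.*

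*(d) Let $q_i$ be the density of the absolutely continuous part of $m_i$, and let $x\in\Sigma\cap\Omega$. If $I(x)=\{i,k\}$, then $\Phi_{ik}=\Psi_{ik}$ and $q_i=-P\rho_i+O(\rho_i^2)$ near $x$. In all other cases $q_i\ge c\rho_i$ near $x$.*

In (d), $P$ is extended smoothly off the sheet. We first deduce the theorem from these two statements.

*Proof of Theorem 3.1 (ii).* Take $W$ from Lemma 3.4 and $\lambda$ so small that $P<0$ on $K\setminus\mathcal T$. After shrinking $\Omega$, Proposition 3.5 gives fields with $m_i\ge0$. We make them divergence free by duality.

On the space of $\xi\in(\mathbb R^3)^n$ with $\sum_i\xi_i=0$ consider the norm
$$\psi(\xi)=\max\Big\{\sum_i\phi_i\cdot\xi_i:\ |\phi_i-\phi_j|\le1\text{ for all }i,j\Big\},$$
which is the integrand of the local convex envelope of [5]. Let $u=(\chi_{E_i})_i$, let $u^\varepsilon$ be its mollification, and fix an open set $\Omega'$ with $K\subset\Omega'\Subset\Omega$.

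The function $\psi(Du^\varepsilon)$ is at most the mollification of $\mathcal H^2\llcorner\Sigma$. By (b), $\Phi\cdot Du^\varepsilon$ is at least $1-o(1)$ times that mollification in $\Omega'$. Using also (c), we get
$$\omega_\varepsilon:=\int_{\Omega'}\big(\psi(Du^\varepsilon)-\Phi\cdot Du^\varepsilon\big)+\sum_i\int_{\Omega'}u_i^\varepsilon\,dm_i\longrightarrow0 .$$

Let $w\in C_c^\infty(\Omega';\mathbb R^n)$ with $\sum_iw_i=0$, and let $v$ be the Euclidean projection of $u^\varepsilon+w$ on the standard simplex. This projection is piecewise affine. Each of its linear parts subtracts from a subset of the coordinates their mean and sets the other coordinates to zero. Such a map is self-adjoint and preserves the constraints $|\phi_i-\phi_j|\le1$. Therefore $\psi(Dv)\le\psi(Du^\varepsilon+Dw)$, and
$$\int_{\Omega'}\psi(Du^\varepsilon+Dw)\ge\int_{\Omega'}\Phi\cdot Dv=\int_{\Omega'}\Phi\cdot Du^\varepsilon+\sum_i\int_{\Omega'}(v_i-u_i^\varepsilon)\,dm_i\ge\int_{\Omega'}\psi(Du^\varepsilon)-\omega_\varepsilon .$$

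By the Hahn–Banach theorem in $L^1$, there are fields $\Xi_i^\varepsilon$ with sum zero and $|\Xi_i^\varepsilon-\Xi_j^\varepsilon|\le1$ which annihilate all the $Dw$ and satisfy
$$\int_{\Omega'}\big(\psi(Du^\varepsilon)-\Xi^\varepsilon\cdot Du^\varepsilon\big)\le\omega_\varepsilon .$$
They are divergence free. Since the last integrand is nonnegative, $(\Xi^\varepsilon-\Phi)\cdot Du^\varepsilon\to0$ in $L^1(\Omega')$. So for every test function $\zeta$ in $\Omega'$,
$$-\sum_i\int u_i^\varepsilon\,\Xi_i^\varepsilon\cdot\nabla\zeta=\int\zeta\,\Xi^\varepsilon\cdot Du^\varepsilon\longrightarrow\int_\Sigma\zeta .$$
Any weak$^*$ limit of $\Xi^\varepsilon$ is a paired calibration in $\Omega'$. ∎

*Proof of Lemma 3.4.* Take $\gamma$ from (2.3) and set
$$a_\delta=\max\Big\{\delta\operatorname{div}_\Sigma V+\frac{\delta^2}\gamma|V|^2+|A|^2,\,0\Big\},\qquad e_\delta=\max\Big\{(\kappa-\delta V)\cdot\tau,\,-\frac1\delta\Big\}.\tag{3.3}$$
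These functions are constant near the vertices, so they are continuous on the parts of the sheets and edges lying in $K$. As $\delta\to0$ they converge there to $|A|^2$ and $\kappa\cdot\tau$ in $L^p$, for some $p>1$. Hence we can fix $\delta$ such that every nonzero triangular $f\in H^1_K$ satisfies
$$(1-\gamma)\int_\Sigma|\nabla f|^2>\int_\Sigma a_\delta f^2+\int_\partial e_\delta f^2.\tag{3.4}$$
Since $|W|^2\le|\Pi X|^2/(1-\gamma)+\delta^2|V|^2/\gamma$, it suffices to find $X$ such that
$$g_X:=\operatorname{div}_\Sigma X+\frac{|\Pi X|^2}{1-\gamma}+a_\delta<0,\qquad G_X:=\sum(e_\delta-X\cdot\tau)\,\nu\otimes\nu<0$$
on the compact sets $K\cap\Sigma_{ij}$ and $K\cap\Gamma_{ijk}$ respectively.

Suppose that there is no such $X$. The continuous pairs $(g,G)$ with $g>g_X$ and $G>G_X$ for some $X$ then form an open convex set not containing $0$. By separation there are nonnegative measures $\mu$ on the sheets and positive semidefinite matrix measures $M$ on the edges, supported in $K$ and not all zero, such that
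$$\int_\Sigma g_X\,d\mu+\int_\partial(e_\delta-X\cdot\tau)\,d\mu'\ge0\qquad\text{for all }X,$$
where $\mu'=M(\nu,\nu)$ on each edge of each sheet.

Scaling $X$ shows that the linear terms are bounded by $C\|\Pi X\|_{L^2(\mu)}$. So there is a tangent field $Z\in L^2(\mu)$ with
$$\int_\Sigma\operatorname{div}_\Sigma X\,d\mu-\int_\partial X\cdot\tau\,d\mu'=-2\int_\Sigma Z\cdot X\,d\mu .\tag{3.5}$$
Letting $X\to(1-\gamma)Z$ in $L^2(\mu)$ we obtain
$$(1-\gamma)\int_\Sigma|Z|^2d\mu\le\int_\Sigma a_\delta\,d\mu+\int_\partial e_\delta\,d\mu'.\tag{3.6}$$

In the interior of a sheet, (3.5) reads $D\mu=2Z\mu$. Thus $\mu$ has there a $W^{1,1}$ density $f^2$, where $f\in H^1_K$ and $\nabla f=fZ$. Let $\mu_0$ be the part of $\mu$ on the edges. Subtracting the Gauss–Green formula for $f^2X$ from (3.5) gives
$$\int\operatorname{div}_\Sigma X\,d\mu_0=\int_\partial X\cdot\tau\,(d\mu'-f^2d\mathcal H^1)-2\int Z\cdot X\,d\mu_0 ,\tag{3.7}$$
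and by density this holds for $C^1$ fields.

On $\Sigma_{ij}$, near a point of $\Gamma_{ijk}$, test (3.7) with $X=\varepsilon\arctan(d_{ik}/\varepsilon)\,\zeta v$. Here $\zeta\ge0$ is a cutoff and $v$ is a constant vector with $v\cdot\nabla_\Sigma d_{ik}>0$ on its support. As $\varepsilon\to0$ the right-hand side vanishes, while the left-hand side tends to $\int_{\Gamma_{ijk}}\zeta\,v\cdot\nabla_\Sigma d_{ik}\,d\mu_0$. Hence $\mu_0=0$.

Now (3.7) gives $\mu'=f^2\mathcal H^1$. Atoms at a vertex are excluded because the two conormals of a sheet are linearly independent there.

The three tensors $\nu\otimes\nu$ span the quadratic forms on the normal plane. Consequently $M=M_0\mathcal H^1$ with $M_0\geq0$, and $|f_{ij}|=|M_0^{1/2}\nu_{ij}|$. Since $\nu_{ij}+\nu_{jk}+\nu_{ki}=0$, the function $f$ is triangular. It is nonzero because $(\mu,M)\ne0$. So (3.6) contradicts (3.4). ∎

*Proof of Proposition 3.5.* We have $\Psi_{ji}=-\Psi_{ij}$, $|\Psi_{ij}|^2=1-\lambda d_{ij}^2$, and $\Psi_{ij}=\nu_{ij}$ on $\Sigma_{ij}$.

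We shall use fields $\Psi'_{ij}=\Psi_{ij}-\Theta_{ij}$ with $|\Psi'_{ij}|\le|\Psi_{ij}|$. The corrections $\Theta_{ij}=-\Theta_{ji}$ are built in Step 3. They are Lipschitz and divergence free near $K\cap\Sigma_{ij}$, and vanish near the vertices and the regular points of $\Sigma_{ij}$. We claim that near each $x\in K\cap(\Gamma\cup\mathcal T)$, for distinct $i,j,k\in I(x)$,
$$\operatorname{div}\Psi'_{ik}\le-ct_i\quad\text{in }E_k,\tag{3.8}$$
$$|\Psi'_{ik}-\Psi'_{jk}|\le1-c(t_i+t_j)\quad\text{in }E_k,\tag{3.9}$$
$$(\Psi'_{ik}-\Psi'_{ij})\cdot\nu_{jk}\ge1\quad\text{on }\Sigma_{jk}.\tag{3.10}$$

*Step 1: the sheets.* Write $\Psi=GN-dW$. Since $W\cdot\nabla d=0$,
$$\operatorname{div}\Psi=G\operatorname{div}N+\nabla G\cdot N-d\operatorname{div}W.\tag{3.11}$$
By (2.1), this vanishes on the sheet and has normal derivative $-P$ there. Taylor's formula and (2.2) give, away from the vertices,
$$\operatorname{div}\Psi_{ik}=Pt_i+O(t_i^2)\quad\text{in }E_k.\tag{3.12}$$
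This proves (3.8) along $K\cap\Gamma$.

*Step 2: the vertices.* We work in $\overline{E_k}$. The function $\operatorname{div}N_{ik}$ is $O_*(|x|^{2\beta-1})$ and vanishes on $\Sigma_{ik}$, so by (2.2) it is $O(t_i|x|^{2\beta-2})$. The same bound holds for $\nabla G$. Hence (3.1) and (3.11) give $\operatorname{div}\Psi_{ik}\le-ct_i|x|^{\beta-2}$.

Similarly, $N_{ik}\cdot N_{jk}-\frac12$ is $O_*(|x|^{2\beta})$ and vanishes on $\Gamma_{ijk}$. Therefore
$$\Psi_{ik}\cdot\Psi_{jk}=\tfrac12+t_iW_{ik}\cdot N_{jk}+t_jW_{jk}\cdot N_{ik}+O\big((t_i+t_j)|x|^{2\beta-1}\big)\ge\tfrac12+c(t_i+t_j)|x|^{\beta-1}.$$
This implies (3.9). On $\Sigma_{jk}$ it gives $\Psi_{ik}\cdot\nu_{jk}\ge\frac12$, and adding the same inequality with $j$ and $k$ exchanged yields (3.10).

*Step 3: the triple lines.* Label the phases along a component of $\Gamma$ by $1,2,3$. Let the single index $a$ stand for the pair $(a+1,a+2)$ modulo $3$. Then $\tau_a$ points into $E_a$, and $\sum_a\nu_a=\sum_a\tau_a=0$. Choose the unit tangent $T$ so that $\nu_a=J\tau_a$, where $Jy=T\times y$. Write nearby points as $z(s)+y$, with $s$ the arclength on $\Gamma$, $y\perp T$ and $r=|y|$.

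The symmetric matrix $DN_a$ is trace free, annihilates $\nu_a$, and satisfies $T\cdot DN_aT=-\kappa\cdot\nu_a$. Thus
$$\Psi_a=\nu_a+\big[(\kappa\cdot\nu_a)(\tau_a\cdot y)-(W_a\cdot\tau_a)(\nu_a\cdot y)\big]\tau_a+O(r)T+O(r^2).$$
The number $(\kappa\cdot\nu_a)(\tau_a\cdot y)-(\kappa\cdot\tau_a)(\nu_a\cdot y)$ is a determinant and does not depend on $a$. Summing over $a$ we find
$$\Psi_1+\Psi_2+\Psi_3=JBy+O(r)T+O(r^2).\tag{3.13}$$

The purpose of the corrections is to replace $B$ by a form with positive coefficients. The points of $K\cap\Gamma$ where some $b_a\le0$ form a compact subset of $\Gamma$. Let $\chi\in C_c^\infty(\Gamma;[0,1])$ equal $1$ on this set, with $B>\varepsilon\,\mathrm{Id}$ on its support for some $\varepsilon>0$.

Locally $B-\varepsilon\,\mathrm{Id}$ is a sum of two terms $\xi\otimes\xi$, with $\xi$ smooth and nonzero. Moreover $(\xi\cdot y)\xi=(\xi\cdot y)_+\xi+(-\xi\cdot y)_+(-\xi)$. A partition of unity therefore gives a finite sum
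$$\chi\,(B-\varepsilon\,\mathrm{Id})y=\sum_l\zeta_l(s)\,(\xi_l(s)\cdot y)_+\,\xi_l(s),\qquad\zeta_l\ge0.$$
If the supports are short enough, for each $l$ there is an index $a(l)$ with $\xi_l\cdot\tau_{a(l)}\ge|\xi_l|/4$ on $\operatorname{spt}\zeta_l$. In a thin tube around $\Gamma$ put $\sigma_l=\xi_l(s)\cdot y$ and
$$\Theta_a=\sum_{a(l)=a}\zeta_l(s)(\sigma_l)_+\nabla s\times\nabla\sigma_l=\sum_{a(l)=a}\zeta_l(s)(\sigma_l)_+\big(J\xi_l+O(r)\big).$$

This field is Lipschitz and divergence free. On $\Sigma_a\setminus\Gamma$ we have $y=-r\tau_a+O(r^2)$, so the relevant $\sigma_l$ are negative. Hence $\Theta_a$ vanishes near the regular points of $\Sigma_a$, and extends by zero along the rest of that sheet. Since $\nu_a\cdot J\xi_l=\tau_a\cdot\xi_l$, we also have $\Psi_a\cdot\Theta_a\ge c|\Theta_a|$. Thus $|\Psi_a'|\le|\Psi_a|$ for small $r$.

Let $D=\sum_a\Psi'_a$. It satisfies (3.13) with $B$ replaced by
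$$B'=(1-\chi)B+\chi\varepsilon\,\mathrm{Id}=\sum_ab'_a\nu_a\otimes\nu_a,\qquad b_a'=(1-\chi)b_a+\tfrac23\chi\varepsilon ,$$
and $b'_a>0$ on $K\cap\Gamma$. So $\nu_3\cdot D=\tau_3\cdot B'y+O(r^2)$.

The tangent sector of $E_3$ is spanned by $-\tau_1$ and $-\tau_2$, and
$$\tau_3\cdot B'(-\tau_1)=\tfrac34b_2',\qquad\tau_3\cdot B'(-\tau_2)=\tfrac34b'_1 .$$
Therefore in $E_3$
$$|\Psi'_{13}-\Psi'_{23}|^2=|\Psi_3'-D|^2\le1-2\nu_3\cdot D+O(r^2)\le1-cr,$$
which is (3.9). On $\Sigma_{12}$,
$$(\Psi'_{32}-\Psi'_{31})\cdot\nu_{12}=1-D\cdot\nu_{12}=1+r\,\tau_3\cdot B'\tau_3+O(r^2)\ge1,$$
which is (3.10). The other indices are symmetric.

*Step 4: the fields $\Phi_i$.* Cover $K$ by finitely many balls $U_l$, centred at points $x_l\in K$. Take them so small that the above estimates hold in $U_l$, and that $U_l$ meets $\overline{E_i}$ only for $i\in I(x_l)$. For these $i$ define in $U_l$
$$\Phi_i^l=\sum_{k\ne i}\chi_{E_k}\Psi'_{ik}.\tag{3.14}$$
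Then $\operatorname{div}\Phi^l_i=-\mathcal H^2\llcorner\Sigma-m_i^l$, where
$$m_i^l=-\sum_{k\ne i}\chi_{E_k}\operatorname{div}\Psi'_{ik}\,\mathcal L^3+\sum_{\substack{j<k\\ j,k\ne i}}\big[(\Psi'_{ik}-\Psi'_{ij})\cdot\nu_{jk}-1\big]\,\mathcal H^2\llcorner\Sigma_{jk}.$$
By (2.2), (3.8)–(3.10) and (3.12), properties (a)–(d) hold in $U_l$ for the indices in $I(x_l)$.

For $i\notin I(x_l)$ let $\Phi_i^l$ be the mean of the at most four fields (3.14). It is at distance at most $\frac34$ from each of them. Take a smooth partition of unity $\zeta_l$ near $K$, subordinate to the balls, and set $\widetilde\Phi_i=\sum_l\zeta_l\Phi_i^l$.

These fields satisfy (a) and (c) near $K$, with densities $\widetilde q_i\ge-C_0$. Since (3.14) does not depend on $l$, the field $\widetilde\Phi_i$ is given by (3.14) in a neighbourhood $O_i$ of $K\cap\overline{E_i}$, which we take inside the union of the balls with $i\in I(x_l)$. A point of $K\cap O_i\setminus\overline{E_i}$ lies in one of these balls with $\#I(x_l)\ge3$, so $\widetilde q_i$ has a positive lower bound near it.

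It remains to correct the sign of $\widetilde q_i$ outside $O_i$. Choose a smooth function $\theta_i$ with values in $[0,1]$, equal to $0$ near $K\cap\overline{E_i}$ and to $1$ near $K\setminus O_i$. For a thin neighbourhood $\Omega$ of $K$, let $Y$ be the gradient of the Newtonian potential of $\chi_\Omega$. Then $\operatorname{div}Y=1$ in $\Omega$, and $|Y|\le C|\Omega|^{1/3}$ is as small as we wish. Set
$$\Phi_i=\widetilde\Phi_i-(C_0+1)\theta_iY,\qquad\text{so that}\qquad q_i=\widetilde q_i+(C_0+1)(\theta_i+\nabla\theta_i\cdot Y).$$

Near each point of $K\cap\operatorname{spt}\theta_i$, either $\theta_i\equiv1$ or $\widetilde q_i\ge c$. So for $\Omega$ thin enough, $q_i\ge c$ on $\Omega\cap\operatorname{spt}\theta_i$. This set stays at a fixed distance from $\overline{E_i}$, so (a) persists with a smaller constant. In the rest of $\Omega$, the field $\Phi_i$ is given by (3.14). All four properties follow. ∎

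*Remark 3.6.* If all sheets are planar, $Q$ is the Dirichlet integral. No component of a sheet is compact, since no polygon has all its angles equal to $\arccos(-\frac13)$. So flat Plateau partitions are calibrated near every compact piece, as planar networks are [17].

## 4. Minimality of strictly stable partitions

**Theorem 4.1.** *If the Plateau partition $E$ is strictly stable on a compact set $K\subset\Sigma$, then $K$ has a neighbourhood $\Omega$ in which $E$ is the unique solution of (1.1).*

*Proof. Step 1: choice of the fields.* Take $\gamma$ from (2.3) and $e_\delta$ from (3.3). Choose $X$ with $0<X\cdot\tau-e_\delta<\delta$ on the edges within $K$. This is possible because the two conormals of a sheet at a vertex are independent. Then $b>0$, and $b\to0$ in $L^p$ as $\delta\to0$. Fix $\delta$ and $\lambda$ so small that
$$\lambda\int_\Sigma f^2+\int_\partial bf^2\le\gamma\|f\|^2_{H^1}\qquad\text{for all }f\in H^1_K.\tag{4.1}$$

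Near the vertices $P<0$. Add to $X_{ij}$ large multiples of fields $\zeta d_{ik}\tau_{ij}$, where $\zeta\ge0$ are cutoffs at points of $\Gamma_{ijk}\setminus\mathcal T$ and $\tau_{ij}$ is extended smoothly. On the edge these fields vanish and have tangential divergence $-\frac{\sqrt3}2\zeta$. In this way we obtain $P<0$ on $K\cap\Gamma$ without changing $b$.

Let $\Phi$ be given by Proposition 3.5. We work in a fixed neighbourhood of $K$ compactly contained in its domain.

*Step 2: excess estimates.* Suppose that the theorem fails. Then there is a sequence of partitions $F\ne E$ with $\mathcal E(F)\le\mathcal E(E)$, which differ from $E$ only at distance $o(1)$ from $K$. By lower semicontinuity, their area measures converge to $\mathcal H^2\llcorner\Sigma$. Let $F_{ij}=\partial^*F_i\cap\partial^*F_j$, with normal $\nu^F$ pointing into $F_i$, and put
$$\eta^2=\sum_i\int_{F_i}\rho_i .$$
Then $\eta>0$ and $\eta\to0$.

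For the mollified fields $\Phi^\varepsilon$, the Gauss–Green formula gives
$$\mathcal E(F)-\mathcal E(E)=\sum_{i<j}\int_{F_{ij}}(1-\Phi^\varepsilon_{ij}\cdot\nu^F)-\int_\Sigma(1-\Phi_{ij}^\varepsilon\cdot\nu_{ij})+\sum_i\int(\chi_{F_i}-\chi_{E_i})^\varepsilon\,dm_i .$$
As $\varepsilon\to0$, the second term vanishes by (b). By (c), the lower limit of the third is at least $\sum_i\int_{F_i}q_i$. Hence
$$\limsup_{\varepsilon\to0}\ \frac12\sum_{i<j}\int_{F_{ij}}\big(|\nu^F-\Phi_{ij}^\varepsilon|^2+1-|\Phi^\varepsilon_{ij}|^2\big)\le-\sum_i\int_{F_i}q_i .\tag{4.2}$$
The right-hand side is at most $C\eta^2$ by (d). Using (a) and (b) we get, for every compact set $L$ disjoint from $\mathcal T$,
$$\sum_{i<j}\int_{F_{ij}\cap L}\big(|\nu^F-N_{ij}|^2+\rho_{ij}^2\big)\le C_L\eta^2.\tag{4.3}$$

*Step 3: blow-up.* Let $S\Subset\Sigma_{\rm reg}$ be open. Over $S\cap\Sigma_{ik}$ use coordinates $y+s\nu_{ik}(y)$ in a thin tube. Put $w=\chi_{F_k}-\chi_{E_k}$, so that $sw\ge0$, and
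$$h(y)=\int w\,ds,\qquad g(y)=2\int sw\,ds\ge h(y)^2 .$$
Then $\int_Sg\le C\eta^2$. In the tube, the interfaces other than $F_{ik}$ have area $O(\eta^2)$ by (4.3), and the phases other than $F_i,F_k$ have volume $O(\eta^2)$. On $\partial^*F_k$ let $\nu^F$ denote the outer normal.

Given a tangent test field $Y$ on $S$, let $\widetilde Y$ be its Piola transform to the parallel surfaces. Thus $\widetilde Y\perp N$, $\widetilde Y=Y+O(|s||Y|)$ and $\operatorname{div}\widetilde Y\,dx=\operatorname{div}_\Sigma Y\,d\mathcal H^2ds$. Then
$$\int_Sh\operatorname{div}_\Sigma Y=\int_{\partial^*F_k}\widetilde Y\cdot(\nu^F-N),\qquad\int_Sg\operatorname{div}_\Sigma Y=2\int_{\partial^*F_k}s\,\widetilde Y\cdot(\nu^F-N).\tag{4.4}$$
By (4.3), $|Dh|(S)\le C\eta$ and $|Dg|(S)\le C\eta^2$. Along a subsequence, $h/\eta$ and $g/\eta^2$ converge almost everywhere and in $L^1_{\rm loc}(\Sigma_{\rm reg})$. Call $f$ the limit of $h/\eta$. It vanishes outside $K$, and $f_{ki}=-f_{ik}$.

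We now use that $F$ is a true partition and not a fractional one. By the slicing theory of $BV$ functions [1, §3.11], on almost every fibre where $g\ne h^2$ there is a point of $\partial^*F_k$ with $\nu^F\cdot N<0$. By (4.3), these fibres have measure $O(\eta^2)$. Hence $g/\eta^2\to f^2$.

The set $K\cap\{P\ge0\}$ is compact in $\Sigma_{\rm reg}$, and from now on $S$ contains it. By (d) and (4.2),
$$0\ge\sum_i\int_{F_i}q_i\ge c\eta^2-C\int_Sg .$$
So $f\ne0$.

*Step 4: an upper bound for $Q(f)$.* By (d), $\sum_jq_j\chi_{F_j}\ge-(P+o(1))sw$ in the tube over $S$, and this sum is eventually nonnegative elsewhere. So the right-hand side of (4.2) is at most $\frac12\eta^2\int_SPf^2+o(\eta^2)$.

For the left-hand side we use, in the tube,
$$\tfrac12|\nu^F-\Psi|^2\ge\eta\,\widetilde Y\cdot(\nu^F-\Psi)-\tfrac12\eta^2|\widetilde Y|^2,\qquad\widetilde Y\cdot\Psi=-s\,\widetilde Y\cdot W .$$
For a fixed smooth function $\phi$ with compact support in $y$, (4.3) and the Gauss–Green formula give
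$$\int_{\partial^*F_k}\phi=\int_S\phi+\int w\operatorname{div}(\phi N)\,dx+O(\eta^2).$$
Apply this to $\phi=s\widetilde Y\cdot W$ and to $\phi=|\widetilde Y|^2$, and use (4.4). Dividing (4.2) by $\eta^2$ and passing to the limit, we obtain
$$\int_S\Big(f\operatorname{div}_\Sigma Y+f\,Y\cdot W-\tfrac12|Y|^2\Big)\le\frac12\int_SPf^2 .$$
The supremum over $Y$ gives $\int_S|\nabla f-fW|^2\le\int_SPf^2$.

Near $K\cap(\Gamma\cup\mathcal T)$ we have $P\le-c(1+|W|^2)$. Letting $S$ exhaust the regular part, we conclude that $f\in H^1_K$. Then (3.2) and (4.1) give
$$Q(f)\le\gamma\|f\|^2_{H^1}.\tag{4.5}$$

*Step 5: $f$ is compatible.* Near a point of $K\cap\Gamma$ we use the notation of Step 3 in the proof of Proposition 3.5. The sum map $\bigoplus_aN_a^\perp\to\mathbb R^3$ is onto. So there are smooth fields $Y_a\perp N_a$ with $\sum_aY_a=0$ and $Y_a=\tau_a$ on $\Gamma$. Write $Y_a=Z_{a+1}-Z_{a+2}$.

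Let $\phi=\zeta\,\theta(r/r_0)$, where $\zeta$ is a test function supported near the point, and $\theta$ is smooth, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. Then
$$\sum_{a}\int(\chi_{F_a}-\chi_{E_a})\operatorname{div}(\phi Z_a)=-\sum_a\int_{F_{a+1,a+2}}\phi\,Y_a\cdot(\nu^F-N_a)+O(\eta^2).$$
The interface of $F$ has area at most $Cr_0+o(1)$ in $\operatorname{spt}\phi$. By (4.3), the right-hand side is therefore bounded by $\eta(C\sqrt{r_0}+o(1))$.

The set where $F\ne E$ has volume at most $C\eta\sqrt{r_0}$ in $\operatorname{spt}\phi$, as one sees by splitting $F_i\setminus E_i$ at $\rho_i=\eta/\sqrt{r_0}$. This bounds all the terms on the left except those containing $\theta'$, which are supported in $r\ge r_0/2$. Dividing by $\eta$ and passing to the limit,
$$\Big|\sum_a\int_{\Sigma_a}f_a\,\zeta\,\frac{\theta'(r/r_0)}{r_0}\,\nabla r\cdot Y_a\Big|\le C\sqrt{r_0}.$$
Letting $r_0\to0$ gives $\int_\Gamma\zeta\sum_af_a=0$. So $f$ is compatible and nonzero, and (4.5) contradicts (2.3). ∎

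## 5. An example of a minimizer without calibrations

The three half-helicoids
$$(p,q)\mapsto\big(\sinh p\,\cos(q+\tfrac{2\pi a}3),\ \sinh p\,\sin(q+\tfrac{2\pi a}3),\ q\big),\qquad p\ge0,\quad a=1,2,3,$$
meet at $120^\circ$ along the vertical axis. They bound a Plateau partition $E$ of $\mathbb R^3$ into three phases.

**Theorem 5.1.** *There is a compact contractible set $K\subset\Sigma$ on which $E$ is strictly stable but not absolutely stable. Consequently $E$ is the unique solution of (1.1) in some neighbourhood of $K$, but has no paired calibration in any neighbourhood of $K$.*

*Proof.* The parametrizations are conformal and $\kappa=0$. Hence $Q(f)=\sum_aQ_0(f_a)$, where
$$Q_0(h)=\int_{p>0}\Big(|\nabla h|^2-\frac{2h^2}{\cosh^2p}\Big)\,dp\,dq .$$
The functions $\phi_0=1-p\tanh p$ and $\phi_1=\tanh p$ solve the Jacobi equation. Since $\phi_0>0$ on $[0,1]$ and $\phi_0'(0)=0$,
$$Q_0(h)=\int\phi_0^2\,|\nabla(h/\phi_0)|^2>0\tag{5.1}$$
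for every $h\ne0$ with compact support in $\{0\le p\le1\}$. Using $\phi_1+\varepsilon\phi_0$ in the same way, we get $Q_0(h)>0$ for every compactly supported $h\ne0$ that vanishes on the axis.

Let $K_w$ consist of the rectangle $[0,1]\times[-L,L+1]$ in each of the first two sheets and of the rectangle $[0,w]\times[-L,L]$ in the third. Let $\Lambda(w)$ be the minimum of $Q$ over compatible $f\in H^1_{K_w}$ with $\sum_a\int f_a^2\,dp\,dq=1$. Rescaling $p$ in the third sheet does not affect the traces, and shows that $\Lambda$ is continuous. By (5.1), $\Lambda(1)>0$.

For $|q|\le L$ consider the compatible function
$$f_1=f_2=(1-p)_+\cos\frac{\pi q}{2L},\qquad f_3=-2\Big(1-\frac pw\Big)_+\cos\frac{\pi q}{2L},$$
extended by zero. As first $L\to\infty$ and then $w\to\infty$, the limit of $Q(f)/L$ is at most $2-8<0$. Fix $L$ so that $\Lambda$ takes a negative value, and let $w_*>1$ be its first zero.

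Let $f$ attain $\Lambda(w_*)=0$, and set $h=(f_1+f_2)/2$. Then
$$0=Q(f)=Q(h,h,f_3)+2Q_0\Big(\frac{f_1-f_2}2\Big).$$
Both terms are nonnegative, so (5.1) gives $f_1=f_2=h$. The function $(|h|,|h|,-|f_3|)$ is also a compatible minimizer, so we may assume $h\ge0$. Moreover $h\not\equiv0$, since otherwise $f_3$ would vanish on the axis and $Q(f)$ would be positive.

Thus $h$ is a positive solution of the Jacobi equation inside its rectangle. It vanishes on the segment $\ell=\{0\}\times(L,L+1)$, because $f_3$ does. By Hopf's lemma, $\partial_ph>0$ on $\ell$.

Let $\zeta\ge0$ be a smooth bump centred at a point of $\ell$, with small support. The function $f^\varepsilon=(h+\varepsilon\zeta,\,h+\varepsilon\zeta,\,f_3)$ is triangular, since its absolute values are $(\varepsilon\zeta,\varepsilon\zeta,0)$ on $\ell$ and $(h,h,2h)$ on the rest of the axis. For small $\varepsilon>0$,
$$Q(f^\varepsilon)=-4\varepsilon\int_\ell\zeta\,\partial_ph+O(\varepsilon^2)<0 .$$

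This inequality survives a small rescaling of the third sheet. So for $w$ slightly below $w_*$, the partition is not absolutely stable on $K=K_w$, while $\Lambda(w)>0$. The last assertion follows from Theorems 4.1 and 3.1 (i). ∎

*Remark 5.2.* The set $K$ has arbitrarily small simply connected neighbourhoods that $\Sigma$ divides into three pieces. Every covering is trivial over such a neighbourhood, so a calibration on a covering [3, 4] would restrict to a paired calibration. Hence none exists for this film either.

*Remark 5.3.* Theorem 3.1 does not decide the borderline case in which $E$ is absolutely stable but not strictly so. Moreover, the calibrations it provides are only bounded and measurable. We do not know whether they can be chosen approximately regular.

## Appendix: Regularity at the vertices

We use the time independent case of the main theorem of Schulze and White [18]. If smooth minimal surfaces with $120^\circ$ triple edges converge as varifolds, in an open set, to three unit density half-planes meeting at $120^\circ$, then the convergence is locally smooth.

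*Proof of Lemma 2.2.* Let $0$ be a vertex of $\Sigma_{ij}$. By Definition 2.1, on $\{\frac18<|x|<8\}$ the film $\Sigma/r$ is $O(r^\alpha)$-close in $C^1$ to its tangent cone. The quoted theorem and interior estimates for minimal graphs show that the convergence is locally smooth as $r\to0$.

Thus the part of $\Sigma_{ij}/r$ in $\{\frac14<|x|<4\}$ lies in a graph over a uniformly Lipschitz domain of the plane $(p_i-p_j)^\perp$. The graph function is $O(r^\alpha)$ and bounded in every $C^k$. Stein's extension operator extends it to the whole plane with the same bounds. By interpolation, the extension is $O(r^{\alpha/2})$ in every $C^k$.

Consequently the signed distance $d^r$ from the extended graph differs from $(p_i-p_j)\cdot x$ by $O(r^{\alpha/2})$ in $C^k(\{|x|\le2\})$, for every $k$. Glue the functions $r\,d^r(x/r)$, $r=2^{-l}$, with a dyadic partition of unity. This gives the required expansion, with $\alpha/2$ in place of $\alpha$.

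Near the other points of $\Sigma_{ij}$, take the signed distance from a local smooth extension of the sheet. All these functions coincide with the signed distance from $\Sigma_{ij}$ near its regular points, so a further partition of unity yields $d_{ij}$. ∎
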